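# Optimal Coresets for Sums of Symmetric Convex Losses via Protection and Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces an empirical risk by a weighted sum of a few of its terms, with relative error $\varepsilon$ at every parameter value. In dimension $d$, coresets of size $\tilde O(d/\varepsilon^2)$ exist for sums of norms and for sums of squared Euclidean norms. For squares of arbitrary norms, the best known size is $\tilde O(d^{3/2}/\varepsilon^2)$, and it has been open whether near-linear size is possible. We show that it is not, even for symmetric submodular hypergraphs. More generally, for every fixed $p\ge1$, the optimal size for sums of $p$-th powers of norms is $\tilde\Theta(d^{(p+1)/2}/\varepsilon^2)$. We also determine the optimal size for losses with $k$ outputs, and extend the upper bound to all even convex losses of polynomial growth. Finally, we show that algorithms making polynomially many oracle queries can attain size $\tilde O(d^p)$ at constant accuracy, and essentially no less.

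## 1 Introduction

Many learning methods repeatedly evaluate an empirical risk $F=\sum_{i=1}^n f_i$ on $\mathbb R^d$, with $n$ much larger than $d$. A *coreset*, or *sparsifier*, is a small reweighted subsum that approximates $F$ everywhere. It can replace the data under any later choice of constraint or regularizer.

The required size is well understood for scalar outputs. Least squares needs $O(d/\varepsilon^2)$ terms [1], and $\ell_p$ regression needs $\tilde O(d^{\max(1,p/2)}/\varepsilon^2)$ [2, 3]. Near-linear size extends to many generalized linear models with at most quadratic growth [4].

Vector outputs arise in multi-task regression, structured sparsity, and learning on submodular hypergraphs [5]. The typical loss is then $f_i=N_i^p$ for a seminorm $N_i$. Jambulapati, Lee, Liu and Sidford [6] proved that $\tilde O(d/\varepsilon^2)$ terms suffice for arbitrary seminorms when $p=1$. For $1<p\le2$, they obtain near-linear size when $F^{1/p}$ is $p$-uniformly smooth. Without that hypothesis, their method gives $\tilde O(d^{2-1/p}/\varepsilon^2)$. Near-linear bounds at $p=2$ are also known for ordinary hypergraphs [7, 8] and for certain block norms [9]. These results leave open whether any hypothesis on the norms is needed. To our knowledge, no lower bound superlinear in $d$ was known for $p\le2$.

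In this work, we resolve this question and find the optimal dimension exponent for every $p\ge 1$. The key observation is that the obstruction to subsampling is a large family of disjoint groups of losses, each of which the parameter can shatter. We bound the size of such a family by superposing shattering points and decoding them from their sum. Protecting these groups and uniformly subsampling the other losses then gives a small coreset (Theorem 4.1). Placing shattered groups on nearly disjoint sets of coordinates gives a matching lower bound (Theorem 4.2). We also determine the size attainable by efficient black-box algorithms (Theorem 4.3).

For $1<p<2$, our exponent $(p+1)/2$ is strictly smaller than $2-1/p$. For unrestricted norms and $p\ge2$, the upper bound can also be reached by combining the covering estimates of [6] with sensitivity sampling. Our contributions in that range are the lower bound, the dependence on the number of outputs, and the extension beyond homogeneous losses.

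## 2 Coresets for symmetric losses

Fix $p\ge1$. A *loss of growth $p$* is an even convex function $f:\mathbb R^d\to[0,\infty)$ such that
$$
f(0)=0,\qquad f(sx)\le s^pf(x)\quad\text{for all }s\ge1.
$$
It has *rank at most $k$* if it depends on $x$ only through $Ax$ for some $A\in\mathbb R^{k\times d}$. Taking $k=d$ imposes no restriction. The $p$-th power of a seminorm has growth $p$, and a Huber function of a seminorm has growth $2$. Responses can be included by writing the residuals as $A_ix-x_0y_i$ in one additional dimension.

Given losses $f_1,\dots,f_n$ and weights $w\in\mathbb R^n_{\ge0}$, let $F=\sum_if_i$ and $F_w=\sum_iw_if_i$. We call $w$ an *$\varepsilon$-coreset on $\mathcal X$* if
$$
|F_w(x)-F(x)|\le\varepsilon F(x)\qquad\text{for all }x\in\mathcal X.
$$
Its *size* is the number of nonzero weights. Our bounds are expressed through
$$
k_*=\min(k,\sqrt d),\qquad
\Phi=\begin{cases}d\,k_*^{\,p-1},&1\le p\le2,\\[2pt] d^{p/2}\,k_*,&p\ge2.\end{cases}
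$$
In particular, $\Phi=d^{(p+1)/2}$ whenever $k\ge\sqrt d$.

Throughout, $c$, $C$ and the constants in $\lesssim$ are positive and depend only on $p$. Logarithms are natural unless indicated otherwise.

## 3 Construction via protection and uniform subsampling

We repeatedly discard a constant fraction of the losses, following the halving scheme used for subspaces of $L_1$ by Talagrand [3]. This section describes one round. Positive weights preserve growth and rank, so we absorb the current weights into the losses. We write these as $f_1,\dots,f_m$, with sum $F$.

### 3.1 Protecting shattered sets

Fix a scale $R>0$, a level $\lambda>0$ and a margin $\gamma\in(0,1]$. A set $I\subseteq[m]$ is *$(R,\lambda,\gamma)$-shattered* if there are thresholds $\theta_i\in[\lambda,2\lambda]$ with the following property. For every $b\in\{0,1\}^I$, some point $x_b$ with $F(x_b)\le R$ satisfies
$$
\frac{f_i(x_b)}R\le\theta_i\ \text{ if }b_i=0,
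\qquad
\frac{f_i(x_b)}R\ge\theta_i+\gamma\lambda\ \text{ if }b_i=1.
$$
A shattered set is difficult to subsample, because the parameter can raise exactly the losses that were discarded.

Given a finite set of scales $\mathcal R$, let $\mathcal T$ consist of all triples $(R,\lambda,\gamma)$ in which $R\in\mathcal R$, and $\lambda\in[m^{-2},1/2]$ and $\gamma\in[m^{-1},1]$ are powers of two. We call $E\subseteq[m]$ *$\eta$-protecting* if $|E|\le m/2$ and, for every triple in $\mathcal T$, every shattered set $I\subseteq[m]\setminus E$ satisfies
$$
\gamma^2\lambda|I|\le\eta^2. \tag{1}
$$
We obtain such a set by greedily collecting disjoint shattered sets that violate (1).

### 3.2 Uniform subsampling

Each unprotected loss is either discarded or doubled according to a fair coin. Condition (1) ensures that this changes the risk by at most $\tilde O(\eta R)$ throughout $\{F\le R\}$.

### 3.3 Algorithm

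**Algorithm 1 (Protect and halve).** *Input:* losses, scales $\mathcal R$, and a target size $M$.

1. Set all weights to $1$.
2. While more than $M$ weights are nonzero:
   - Choose a protecting set $E$ for the current weighted losses.
   - Draw independent uniform signs $s_i$ for the other surviving indices.
   - If most of these signs are positive, reverse all of them.
   - Replace $w_i$ by $(1+s_i)w_i$ for these indices.
3. Return $w$.

Each round leaves at most $3m/4$ losses.

## 4 Theoretical analysis

We first bound the size attained by Algorithm 1, then show that this size is optimal, and finally consider black-box algorithms. Appendix A states the standard results we use. All proofs are in Appendix B.

### 4.1 Existence of small coresets

**Theorem 4.1.** *Let $f_1,\dots,f_n$ be losses of growth $p$ and rank at most $k$. Let $\varepsilon\in(0,1/2]$, $0<a\le b$, and $J=4+\log_2(b/a)$. There is an $\varepsilon$-coreset on $\{a\le F\le b\}$ of size at most*
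$$
C\,\frac{J\Phi}{\varepsilon^2}\log^{p+8}\!\Big(\frac{dJ}{\varepsilon}\Big).
$$
*If every $f_i$ is the $p$-th power of a seminorm, the conclusion holds on all of $\mathbb R^d$ with $J=4$.*

The bound does not depend on $n$ or on any smoothness of the losses. Additional outputs increase it until $k=\sqrt d$, after which they have no effect.

### 4.2 Optimality

The Lovász extension of a symmetric submodular function $h$ with $h(\emptyset)=0$ is a seminorm, and its value at $\mathbf 1_S$ is $h(S)$. These seminorms already require the worst-case size.

**Theorem 4.2.** *Suppose that $k_*\ge C$ and $e^{-ck_*}\le\varepsilon\le c$. There are seminorms $N_i$ on $\mathbb R^d$, of rank at most $k$, such that every $\varepsilon$-coreset for $\sum_iN_i^p$ on $\mathbb R^d$ has size at least*
$$
\frac{c\,\Phi}{\varepsilon^2\log(1/\varepsilon)}.
$$
*When $k\ge\sqrt d$, the $N_i$ can be Lovász extensions of symmetric submodular functions, and the bound holds even for coresets on $\{0,1\}^d$.*

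In this range, Theorem 4.1 is therefore tight for powers of seminorms in $d$, $k$ and $\varepsilon$ simultaneously, up to logarithms. Near-linear size holds for all norms only at $p=1$.

### 4.3 Black-box construction

Theorem 4.1 is an existence result, since finding shattered sets may be expensive. Suppose now that $f_i=N_i^p$, and that a query $(i,x)$ returns $N_i(x)$ and a subgradient. Assume that $\kappa^{-1}\|x\|_2\le F(x)^{1/p}\le\kappa\|x\|_2$ for a known $\kappa\ge2$.

**Theorem 4.3.**

*(i) For $\varepsilon\in(0,1/2]$, a randomized algorithm using $\mathrm{poly}(n,d,\log\kappa)$ queries and arithmetic operations returns, with probability at least $2/3$, an $\varepsilon$-coreset on $\mathbb R^d$ of size at most $Cd^p\varepsilon^{-2}\log^{p+6}(4d/\varepsilon)$.*

*(ii) Suppose an algorithm makes at most $Q\ge2$ queries and outputs at most $M$ nonzero weights. If it returns a $1/2$-coreset on $\mathbb R^d$ with probability at least $2/3$ on all instances with $n\le d^p$ and $\kappa=d^2$, then $M\ge c(d/\log Q)^p$.*

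For every $p>1$, there is thus a polynomial gap between the coresets that exist and those that polynomially many queries can find.

## 5 Examples

The table lists consequences of our results at small constant accuracy, omitting logarithms.

| Objective | Optimal size |
|---|---|
| Sums of norms (also [6]) | $d$ |
| Sums of squares of arbitrary norms | $d^{3/2}$ |
| Quadratic energies of symmetric submodular hypergraphs on $d$ vertices | $d^{3/2}$ |
| Their $p$-Laplacian energies | $d^{(p+1)/2}$ |
| Regression with $k$ outputs and arbitrary squared-norm losses | $d\min(k,\sqrt d)$ |

Ordinary hypergraphs have near-linear cut sparsifiers and near-linear spectral sparsifiers [7, 8]. For symmetric submodular hypergraphs, the two notions separate: cuts need $\tilde O(d)$ hyperedges, whereas quadratic energies can need $\Omega(d^{3/2})$.

## 6 Conclusion

We determined, up to logarithms, the optimal coreset size for sums of powers of norms, including its dependence on the number of outputs. We also determined the size attainable with polynomially many oracle queries at constant accuracy. We have not optimized the logarithmic factors. It remains to be seen whether the smaller size can be attained efficiently for structured losses, such as submodular ones.

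## Appendix A: Standard results

**A1: Covering numbers [10, Lemma 3.5].** Let $\mathcal G\subseteq[0,1]^m$. Let $\Delta$ be the largest number of coordinates on which $\mathcal G$ realizes every pattern of inequalities $g_i\le\theta_i$ or $g_i\ge\theta_i+\gamma$, for some fixed thresholds. If $\Delta\ge1$, then $\mathcal G$ has an $\ell_\infty$ cover of radius $4\gamma$, consisting of its own elements, of cardinality at most $\exp(C\Delta\log^2(2m/\gamma))$.

**A2: Maxima of random signed sums.** For a finite set $\mathcal U\subseteq\mathbb R^T$ and independent uniform signs $s_j$,
$$
\mathbb E\max_{u\in\mathcal U}|\langle s,u\rangle|
\le\sqrt{2\log(2|\mathcal U|)}\,\max_{u\in\mathcal U}\|u\|_2.
$$

**A3: Borell's inequality [11].** If $Z$ is uniform on a convex body and $N$ is a seminorm, then $\Pr(N(Z)>u\,\mathbb EN(Z))\le2e^{-cu}$ for $u>0$.

**A4: Sampling [12].** Suppose a convex body has a membership oracle and lies between known concentric balls whose radii have ratio $\rho$. It can be sampled to total variation error $\zeta$ in time polynomial in $d$, $\log\rho$ and $1/\zeta$.

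## Appendix B: Proofs

Within a round of Algorithm 1, we write $L=\log m$. Our choices of $M$ ensure that $m\ge\max(d,|\mathcal R|,C)$. In particular, $|\mathcal T|\lesssim|\mathcal R|L^2$. When considering a single scale, we divide all losses by $R$, set $K=\{F\le1\}$, and speak of $(\lambda,\gamma)$-shattering. The set $K$ is convex and symmetric.

We repeatedly use the inequality
$$
(1+\gamma/2)^{1/p}\ge1+\frac{\gamma}{3p},\qquad 0<\gamma\le1. \tag{2}
$$

### B.1 Proof of Theorem 4.1

*Roadmap.*

1. We add shattering points from different groups. Their sum carries only $O(dL)$ bits at the relevant precision, so the groups must interfere with one another.
2. We bound this interference from above, which limits the number of groups (Lemma B.1).
3. We show that random signs have small discrepancy outside a protecting set (Lemma B.2).
4. We construct the protecting sets and sum the errors over the rounds.

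The first step is in the spirit of the superposition arguments used for sparse recovery lower bounds [13].

**Lemma B.1.** *Let $\lambda\in[m^{-2},1/2]$ and $\gamma\in[m^{-1},1]$. If $I_1,\dots,I_r$ are disjoint $(\lambda,\gamma)$-shattered sets of size $D$, then*
$$
\gamma^2\lambda\,rD^2\lesssim\Phi L^p.
$$

*Proof.* Let $I=\bigcup_lI_l$, and define $t$ by $t^p=\lambda rD$. We must show that
$$
\gamma^2t^pD\lesssim\Phi L^p. \tag{3}
$$
In Steps 1–3, we allow $\lambda$ to be as small as $m^{-2}/2$.

*Step 1: Passing to seminorms.* For $i\in I$, let $G_i$ be the gauge of the symmetric convex set $\{f_i\le\theta_i\}$. This is a seminorm of rank at most $k$. Write $v_i(x)=f_i(x)/\lambda$. Convexity when $v_i\ge1$, and the growth condition when $v_i<1$, give
$$
G_i(x)\le\max\{v_i(x),v_i(x)^{1/p}\}. \tag{4}
$$
Moreover,
$$
\frac1{|I|}\sum_{i\in I}v_i(x)\le t^{-p}\qquad\text{for all }x\in K. \tag{5}
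$$

Let $x_{l,b}\in K$ be the points that shatter $I_l$, and set $g=\gamma/(3p)$. For $i\in I_l$, the growth condition and (2) imply
$$
G_i(x_{l,b})\le1\ \text{ if }b_i=0,
\qquad G_i(x_{l,b})\ge1+g\ \text{ if }b_i=1. \tag{6}
$$
Choose a linear functional $u_{i,b}$ with $|u_{i,b}|\le G_i$ and $u_{i,b}(x_{l,b})=G_i(x_{l,b})$. The seminorm $\widetilde G_i=\max_b|u_{i,b}|$ is at most $G_i$ and also satisfies (6).

Put $\nu=\min(D,k)$. For any vectors $z_j$ and independent uniform signs,
$$
\mathbb E\,\widetilde G_i\Big(\sum_js_jz_j\Big)
\lesssim\Big(\nu\sum_jG_i(z_j)^2\Big)^{1/2}. \tag{7}
$$
With $D$ in place of $\nu$, this is A2 applied to the $2^D$ functionals $u_{i,b}$. For the bound with $k$, take a $1/2$-net of the dual unit ball of $G_i$, in the dual norm. It has at most $5^k$ elements, whose maximum absolute value is at least $G_i/2$ at every point. Applying A2 to this net proves (7).

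*Step 2: A lower bound on interference.* Let $T=\lfloor C_1dL/D\rfloor$, with $C_1$ a sufficiently large constant. Independently for $j=0,\dots,T$, draw a uniform group $l_j\in[r]$, a uniform pattern $b_j\in\{0,1\}^{I_{l_j}}$, and a uniform sign $s_j$. Set
$$
X_j=x_{l_j,b_j},\qquad Y=\sum_{j=0}^Ts_jX_j.
$$
For an independent uniform index $i\in I$, define
$$
W=\mathbb E\,\widetilde G_i\Big(\sum_{j=1}^Ts_jX_j\Big).
$$
We claim that
$$
W>g/16. \tag{8}
$$

By (4), $\max_iG_i(Y)\le2(T+1)m^2$. Round $Y$ to a point $\widehat Y$ of a $g/4$-net of this ball, in the seminorm $\max_iG_i$. The usual volume argument, modulo the kernel of this seminorm, gives a net $\mathcal N$ with
$$
\log|\mathcal N|
\le d\log\Big(1+\frac{16(T+1)m^2}{g}\Big)
<\frac{C_1dL}{8}. \tag{9}
$$
The last inequality holds for large $C_1$, because $d$, $L$ and $1/\gamma$ are all at most $m$.

Given $\widehat Y$ and the groups $(l_j)$, estimate the bit $b_{j,i}$ as $1$ exactly when $\widetilde G_i(\widehat Y)>1+g/2$. By (6), this is correct whenever $\widetilde G_i(Y-s_jX_j)<g/4$.

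A uniform element of $I_{l_j}$ is uniform in $I$ and independent of the other summands. If (8) failed, Markov's inequality would therefore bound the average bit error probability by $1/4$. Conditional on the groups, the bits are independent and uniform. Let $H$ denote binary entropy. Fano's inequality and concavity of $H$ would then give
$$
\log|\mathcal N|\ge(T+1)D\,[\log2-H(1/4)]
\ge\frac{(T+1)D}{8}>\frac{C_1dL}{8}.
$$
This contradicts (9), and proves (8).

In particular $T\ge1$, so $D\lesssim dL$. This proves (3) if $t\le1$. Assume from now on that $t\ge1$.

*Step 3: Upper bounds on interference.* Let $V=v_i(X_1)$, with $i$ independent and uniform in $I$. By (5), $\mathbb EV\le t^{-p}$. The triangle inequality, (4) and Jensen's inequality give $W\le T(t^{-p}+t^{-1})\le2T/t$. Together with (8), this yields
$$
\gamma tD\lesssim dL. \tag{10}
$$

For a second bound, fix $\tau\in(0,1]$. Summands with $v_i(X_j)>\tau^p$ satisfy $G_i(X_j)\le\tau^{1-p}v_i(X_j)$, and we apply the triangle inequality to them. To the other summands we apply (7), conditionally on everything except the signs. Jensen's inequality gives
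$$
\gamma\lesssim W\lesssim
Tt^{-p}\tau^{1-p}
+\Big(\nu T\,\mathbb E\big[V^{2/p}\mathbf 1_{\{V\le\tau^p\}}\big]\Big)^{1/2}. \tag{11}
$$

*Step 4: The case $p\le2$.* The expectation in (11) is at most $t^{-p}\tau^{2-p}$. Take $\tau=\gamma/\nu$ and set $z=T\nu^{p-1}(\gamma t)^{-p}$. Then (11) reads $1\lesssim z+\sqrt z$. Hence $z\gtrsim1$, and
$$
(\gamma t)^pD\lesssim dL\,\nu^{p-1}.
$$
Since $\gamma^2\le\gamma^p$, this proves (3) when $\nu\le\sqrt d$. Otherwise both $D$ and $k$ exceed $\sqrt d$, and (10) gives
$$
(\gamma t)^pD\lesssim(dL)^pD^{1-p}\le d^{(p+1)/2}L^p=\Phi L^p.
$$

*Step 5: The case $p\ge2$.* Taking $\tau=1$ in (11), and using $\mathbb EV^{2/p}\le t^{-2}$, gives
$$
\gamma\lesssim Tt^{-p}+\sqrt{\nu T}/t. \tag{12}
$$
Each singleton in $I$ is $(\lambda/2,1)$-shattered, since its loss vanishes at $0$ and exceeds $\lambda$ somewhere in $K$. This family of $rD$ singletons has parameter $t'=2^{-1/p}t$. Either $t'\le1$, or (12) applies to it and gives $1\lesssim dL/t'^2+\sqrt{dL}/t'$. In both cases,
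$$
t\lesssim\sqrt{dL}. \tag{13}
$$

Return to the original family. Equations (10) and (13) give
$$
\gamma^2t^pD\lesssim dL\,t^{p-1}\lesssim(dL)^{(p+1)/2}.
$$
Also, (12) implies that either $\gamma t^pD\lesssim dL$ or $\gamma^2t^2D\lesssim kdL$. With (13), either alternative gives
$$
\gamma^2t^pD\lesssim k(dL)^{p/2}.
$$
The smaller of these two bounds proves (3). ∎

**Lemma B.2.** *Let $E$ be $\eta$-protecting, where $\eta\ge1/m$. For independent uniform signs, with probability at least $1-1/m$,*
$$
\sup_{F(x)\le R}\Big|\sum_{i\notin E}s_if_i(x)\Big|\lesssim\eta L^3R
\qquad\text{for every }R\in\mathcal R.
$$

*Proof.* Fix a scale and normalize it to $1$. Let $\lambda_0\le2/m^2$ be the smallest level in $\mathcal T$. For $x\in K$,
$$
f_i(x)=\min(f_i(x),\lambda_0)+\sum_\lambda\lambda\,g_i^\lambda(x),
\qquad g_i^\lambda=\min\{1,(f_i/\lambda-1)_+\}.
$$
The first term contributes at most $2/m$ to the signed sum.

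Fix $\lambda$, and let $\mathcal G=\{(g_i^\lambda(x))_{i\notin E}:x\in K\}$. This class contains zero, and each of its vectors has at most $1/\lambda$ nonzero entries. Let $\Delta_\gamma$ be its shattering dimension at margin $\gamma$, as in A1. A set shattered by $\mathcal G$ is $(\lambda,\gamma)$-shattered, so $\gamma^2\lambda\Delta_\gamma\le\eta^2$.

Choose a cover $\mathcal G_\gamma\subseteq\mathcal G$ of radius $4\gamma$, with $\log|\mathcal G_\gamma|\lesssim\Delta_\gamma L^2$. If $\gamma=1$ or $\Delta_\gamma=0$, take $\mathcal G_\gamma=\{0\}$. Otherwise use A1. For $g\in\mathcal G$, let $g_\gamma$ be a nearest point in the cover. Then
$$
g=\sum_{\gamma<1}(g_\gamma-g_{2\gamma})+(g-g_{\gamma_0}),
$$
where $\gamma_0\le2/m$ is the smallest margin. The remainder satisfies $\lambda\|g-g_{\gamma_0}\|_1\le16/m$.

If $\Delta_\gamma=0$, the corresponding increment vanishes. Otherwise it takes at most $\exp(C\Delta_\gamma L^2)$ values, each of Euclidean norm at most $12\gamma\sqrt{2/\lambda}$. By Hoeffding's inequality, except with probability $m^{-4}$,
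$$
\sup_{g\in\mathcal G}\lambda\,|\langle s,g_\gamma-g_{2\gamma}\rangle|
\lesssim L\sqrt{\gamma^2\lambda\Delta_\gamma}\le L\eta.
$$
Sum over the $O(L^2)$ pairs $(\lambda,\gamma)$, and take a union bound over $\mathcal T$. ∎

*Proof of Theorem 4.1.* Let $\mathcal R$ consist of the powers of two in $[a/2,4b]$, so that $|\mathcal R|\le J$. In a round with $m$ losses, set
$$
\eta^2=\frac{2C_2|\mathcal T|\Phi L^p}{m},
$$
where $C_2\ge1$ is the constant in Lemma B.1.

For each triple in $\mathcal T$, choose a maximal disjoint family of shattered sets of size $D=\lfloor\eta^2/(\gamma^2\lambda)\rfloor+1$. By Lemma B.1, its union has at most $C_2\Phi L^p/\eta^2=m/(2|\mathcal T|)$ elements. Let $E$ be the union over all triples. Subsets of shattered sets are shattered, so maximality implies that $E$ is $\eta$-protecting.

Choose signs satisfying Lemma B.2. Reversing all signs preserves its conclusion. Every point whose current risk lies in $[a/2,2b]$ has risk in $(R/2,R]$ for some $R\in\mathcal R$. At such a point, the round has relative error at most
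$$
\delta_m=C\sqrt{J\Phi/m}\,(\log m)^{4+p/2}.
$$

Run Algorithm 1 with $M$ equal to the bound in the theorem. Each round has $m>M$ and reduces $m$ to at most $3m/4$. Hence $\sum_m\delta_m\lesssim\delta_M$, and a sufficiently large constant in $M$ makes this sum at most $\varepsilon/2$. By induction, at every point of the original set $\{a\le F\le b\}$, the current risk stays within a factor $1\pm\varepsilon$ of the original risk. In particular, it stays in $[a/2,2b]$, as the induction requires.

For powers of seminorms, take $a=b=1$ and use homogeneity. Where $F$ vanishes, so does every $F_w$. ∎

### B.2 Proof of Theorem 4.2

*Roadmap.*

1. We construct sign patterns that detect the deletion of half of a group of losses.
2. We encode these patterns in submodular functions on $2q$ elements.
3. We place about $q^p$ copies on nearly disjoint subsets of $2q^2$ elements.
4. We take a tensor product to obtain the bound for smaller ranks.

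Prescribing values of submodular functions on well-separated sets is an idea of Balcan and Harvey [14], although our functions differ from theirs. The polynomial designs in Steps 3 and 4 are those of [15, 16].

*Proof.* Let $\ell=\lceil p\rceil$. By Bertrand's postulate, choose a prime $q\in[k_*/4,k_*/2]$. We may assume that $q\ge\max(20,2\ell)$. We first prove a lower bound for accuracy $3\varepsilon$.

*Step 1: Sign patterns.* Let $h$ be the largest power of two such that
$$
\sqrt h<\frac1{1200(2\ell)^p\varepsilon}, \tag{14}
$$
and put $G=\lfloor q/(16\log 2h)\rfloor$. The hypotheses on $\varepsilon$ ensure that $h,G\ge1$ and
$$
n_0:=Gh\gtrsim\frac{q}{\varepsilon^2\log(1/\varepsilon)}.
$$

Split $[n_0]$ into $G$ parts of size $h$. Let $\mathcal A\subseteq\{\pm1\}^{n_0}$ consist of the vectors that, on each part, equal a row of a fixed Hadamard matrix or its negative. Then $\mathcal A=-\mathcal A$ and $|\mathcal A|=(2h)^G\le e^{q/16}$.

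Every $u\in\mathbb R^h$ has inner product at least $\|u\|_2\ge\|u\|_1/\sqrt h$ with some signed Hadamard row. Consequently,
$$
\max_{a\in\mathcal A}\langle a,v\rangle\ge\frac{\|v\|_1}{\sqrt h}
\qquad\text{for all }v\in\mathbb R^{n_0}. \tag{15}
$$

Assign each $a\in\mathcal A$ a codeword $\sigma_a\in\{\pm1\}^{\mathbb F_q}$, so that distinct codewords have absolute inner product at most $q/2$. This can be done greedily, since by Hoeffding's inequality each codeword excludes at most a $2e^{-q/8}$ fraction of the cube.

*Step 2: Submodular functions.* For $S\subseteq\mathbb F_q\times\{\pm1\}$, let
$$
z_j(S)=\mathbf 1_S(j,+1)-\mathbf 1_S(j,-1).
$$
Set $\psi(u)=(|u|-0.9)_+^2$. For $i\in[n_0]$, define
$$
\phi_i(S)=\frac{|S|(2q-|S|)}q
+q\sum_{a\in\mathcal A}a_i\,\psi\Big(\frac{\langle\sigma_a,z(S)\rangle}q\Big).
$$
This function vanishes at the empty set and is invariant under complementation.

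To check submodularity, consider the mixed difference over the four sets $S$, $S+e$, $S+e'$ and $S+e+e'$, for distinct $e,e'\notin S$. The first term contributes exactly $-2/q$.

If the term indexed by $a$ is nonzero on any of these sets, then $|\langle\sigma_a,z(S)\rangle|\ge0.9q-2\ge0.8q$. At most one codeword can satisfy this, because $\|z(S)\|_\infty\le1$ and $\|\sigma_a\pm\sigma_{a'}\|_1\le1.5q$ for $a\ne a'$. Since $\psi'$ is $2$-Lipschitz, that one term has mixed difference at most $2/q$. Thus $\phi_i$ is submodular.

For $S_a=\{(j,\sigma_a(j)):j\in\mathbb F_q\}$, we have $\phi_i(S_a)=q(1+a_i/100)$. Therefore
$$
\phi_i(S_a)^p-\phi_i(S_{-a})^p=2Bq^pa_i,
\qquad B=\frac{1.01^p-0.99^p}{2}\ge\frac1{100}. \tag{16}
$$
On sets with fewer than $\ell$ elements, $\phi_i$ depends only on cardinality and is at most $2\ell$.

*Step 3: Nearly disjoint copies.* Choose $r=\lfloor q^p\rfloor$ distinct polynomials over $\mathbb F_q$ of degree less than $\ell$. On the ground set $\mathbb F_q^2\times\{\pm1\}$, give each chosen polynomial $P$ the block
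$$
B_P=\{(j,P(j),s):j\in\mathbb F_q,\ s=\pm1\}.
$$
Identify $B_P$ with $\mathbb F_q\times\{\pm1\}$, and set $\phi_{P,i}(S)=\phi_i(S\cap B_P)$. Its Lovász extension $N_{P,i}$ is a seminorm of rank at most $2q\le k$. Let $F_0=\sum_{P,i}N_{P,i}^p$.

Let $S_{P,a}$ be the copy of $S_a$ in $B_P$. For $P'\ne P$, the number $|S_{P,a}\cap B_{P'}|$ equals the number of points at which $P$ and $P'$ agree. It is less than $\ell$ and does not depend on $a$. In particular,
$$
F_0(\mathbf 1_{S_{P,a}})
\le n_0\big[(2q)^p+r(2\ell)^p\big]
\le2(2\ell)^pn_0q^p. \tag{17}
$$

Suppose that $w$ is a $3\varepsilon$-coreset for $F_0$ on indicator vectors, and that it retains at most $n_0/2$ losses from some block $P$. The vector $v=(w_{P,i}-1)_i$ has $\|v\|_1\ge n_0/2$. Choose $a$ attaining the maximum in (15).

Subtract the signed coreset errors at $S_{P,a}$ and $S_{P,-a}$. The contributions of all other blocks cancel, whatever their weights. By (15)–(17),
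$$
\frac{n_0q^p}{100\sqrt h}
\le2Bq^p\langle a,v\rangle
\le12\varepsilon(2\ell)^pn_0q^p.
$$
This contradicts (14). Every such coreset therefore has size at least
$$
\frac{rn_0}{2}\gtrsim\frac{q^{p+1}}{\varepsilon^2\log(1/\varepsilon)}. \tag{18}
$$
If $k\ge\sqrt d$, adding unused ground elements proves the theorem, including its last assertion.

*Step 4: Smaller ranks.* Let $d'=\lfloor d/(2q^2)\rfloor$. We use a set $\Xi$ of unit vectors in $\mathbb R^{d'}$ such that
$$
|\Xi|\gtrsim(d')^{\max(1,p/2)},
\qquad
\sum_{\xi'\ne\xi}|\langle\xi,\xi'\rangle|^p\le\frac12
\quad\text{for every }\xi\in\Xi. \tag{19}
$$
For $p\le2$, or for bounded $d'$, an orthonormal basis works. Otherwise, choose a prime $q'\in[\sqrt{d'}/2,\sqrt{d'}]$ with $q'>\ell$. Take the normalized indicators of the graphs of $1+\lfloor(q'/\ell)^p/2\rfloor$ distinct polynomials over $\mathbb F_{q'}$ of degree less than $\ell$. Their pairwise inner products are at most $\ell/q'$, which proves (19).

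On matrices $X\in\mathbb R^{2q^2\times d'}$, consider the losses $N_{P,i}(X\xi)^p$, over all $P$, $i$ and $\xi\in\Xi$. They have rank at most $k$ and involve at most $d$ variables. Given an $\varepsilon$-coreset $w$, let
$$
e_\xi(x)=\sum_{P,i}(w_{P,i,\xi}-1)N_{P,i}(x)^p.
$$
Fix $x$, and choose $\xi$ maximizing $|e_\xi(x)|$. The coreset guarantee at $X=x\xi^{\mathsf T}$ and (19) give
$$
\frac12|e_\xi(x)|
\le\Big|\sum_{\xi'}|\langle\xi,\xi'\rangle|^pe_{\xi'}(x)\Big|
\le\frac32\varepsilon F_0(x).
$$
Thus, for every $\xi$, the weights indexed by $\xi$ form a $3\varepsilon$-coreset for $F_0$. Multiplying (18) by $|\Xi|$ completes the proof, since $(d')^{\max(1,p/2)}q^{p+1}\gtrsim\Phi$. ∎

### B.3 Proof of Theorem 4.3

*Roadmap.*

1. We protect the losses that are large at random points of $K$, and bound shattering by a volume argument. Scoring norms at random points, and the associated covering estimate, follow [6].
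2. We hide one important loss behind a direction that queries cannot find, using a one-direction version of the wall construction of [17].

*Proof of (i).* Run Algorithm 1 with $\mathcal R=\{1/2,1,2,4\}$. By homogeneity, all scales have the same shattered sets. Absorb the current weights into the seminorms. Let $Z$ be uniform on $K$, and put $\mu_i=\mathbb EN_i(Z)$. By Jensen's inequality, $\sum_i\mu_i^p\le1$.

By A3 and Bernstein's inequality, $O(L)$ samples estimate every $\mu_i$ within a factor of two, with probability at least $1-1/m$. Using the approximate samples of A4 adds at most $1/m$ to the failure probability. Let $E$ contain the indices whose estimates exceed $2(2/m)^{1/p}$. Then $|E|\le m/2$, and $\mu_i\le8m^{-1/p}$ outside $E$.

Define the seminorm $U=m^{1/p}\max_{i\notin E}N_i$. By A3 and a union bound, $K'=K\cap\{U\le C_3L\}$ has at least half the volume of $K$, for a suitable constant $C_3$.

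Suppose $x_1,\dots,x_H\in K$ have pairwise $U$-distance at least $\rho$. With $\beta=\rho/(3C_3L)$, the sets $x_j+\beta K'$ are disjoint and lie in $(1+\beta)K$. Therefore
$$
H\le2(1+1/\beta)^d\le2\exp(3C_3dL/\rho). \tag{20}
$$

Now consider a nonempty $(\lambda,\gamma)$-shattered set of size $D$ outside $E$, and put $t=(m\lambda)^{1/p}$. By (2), its $2^D$ shattering points have pairwise $U$-distance at least $\gamma t/(3p)$. Hence (20) gives $D\lesssim1+dL/(\gamma t)$.

Some shattering point $x$ has $U(x)\ge t$. Applying (20) to the three points $0,x,-x$ gives $t\lesssim dL$. It follows that
$$
\gamma^2\lambda D=\frac{\gamma^2t^pD}{m}
\lesssim\frac{t^p+dL\,t^{p-1}}m
\lesssim\frac{(dL)^p}{m}.
$$

Thus $E$ is $\eta$-protecting with $\eta^2=C(dL)^p/m$. Lemma B.2 and the iteration in Appendix B.1 give the stated size. The failure probabilities sum to $O(1/M)\le1/3$. As long as no round fails, the current risk stays within a factor of two of the original risk, so A4 applies in polynomial time in each of the $O(\log n)$ rounds. ∎

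*Proof of (ii).* Set $\delta^2=2\log(20Q)/d$. We may assume that $\delta^{-2p}\ge8$, since otherwise the claim follows from $M\ge1$. Let $n=\lfloor\delta^{-2p}/4\rfloor$. Draw a uniform unit vector $v$ and an independent uniform index $i_*\in[n]$. Define
$$
N(x)=\max\{\langle u,x\rangle:\|u\|_2\le1,\ |\langle u,v\rangle|\le\delta\},
$$
and let
$$
N_i=N\quad(i\ne i_*),\qquad
N_{i_*}(x)=\max\{N(x),|\langle v,x\rangle|/\delta\}.
$$
Each of these norms lies between $\delta\|x\|_2$ and $\|x\|_2/\delta$. The instance therefore satisfies the hypotheses with $n\le d^p$ and $\kappa=d^2$.

Every $1/2$-coreset contains $i_*$. Indeed, testing at a unit vector orthogonal to $v$ gives $\sum_iw_i\le3n/2$. If $w_{i_*}=0$, then
$$
F_w(v)\le\tfrac32n\delta^p\le\tfrac38\delta^{-p}<\tfrac12F(v).
$$

On the open set $\{x:|\langle v,x\rangle|<\delta\|x\|_2\}$, every $N_i$ equals the Euclidean norm. At the origin, let the oracle return the zero subgradient.

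Fix the algorithm's randomness, and run it with the Euclidean norm answering every query. Its queries and output are then independent of $(v,i_*)$. By concentration on the sphere, the probability that some nonzero query leaves the open set above is at most $2Qe^{-d\delta^2/2}=1/10$. Outside this event, the real run coincides with the Euclidean run, whose output contains $i_*$ with probability at most $M/n$.

Hence $2/3\le1/10+M/n$, and $M\ge n/2\gtrsim(d/\log Q)^p$. ∎
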